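# Only Matrix Products Count: The Exact Sum Rate of Norm-Bounded Neural Precoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep neural networks (DNNs) for precoding lose sum rate as the number of users $K$ and the signal-to-noise ratio (SNR) grow, but it is not known how much of this loss is unavoidable. We determine the best large-system sum rate of DNNs with bounded spectral norms in correlated Rayleigh fading. The widths, parameter sharing and Lipschitz activations are arbitrary, attention is allowed, and the norms may grow as a small power of $K$. The answer is an explicit function of one integer, the degree that the DNN accumulates through matrix products. Activations contribute nothing. In uncorrelated channels, fully connected, convolutional and graph networks in this class therefore cannot outperform maximum ratio transmission, whereas $\ell$ attention layers achieve exactly the rate of a polynomial precoder of degree $3^\ell$. We also find the exact limit under permutation equivariance. With as many users as antennas, equivariance forfeits half of the optimal rate at high SNR.

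## I. Introduction

Linear precoding lets a base station with $N$ antennas serve $K$ users simultaneously. Iterative optimizers such as the weighted minimum mean square error (WMMSE) algorithm [1] are slow, which motivates learning the map from the channel to the precoder with a DNN.

The architectures in use form two groups. The first alternates fixed linear maps with activations. It includes fully connected networks (FNNs), convolutional networks (CNNs) and the edge-updating graph neural network (EdgeGNN) of Zhao, Guo and Yang [2]. The second also multiplies matrices that both depend on the channel, as in model-based GNNs and attention [3]–[5]. The second group scales much better with $K$ in simulations.

The analysis in [2] splits the rate loss into estimation and approximation errors. It bounds the former for DNNs with bounded spectral norms. It argues that the latter is governed by the smoothness of the policy rather than its dimension, and is not increased by imposing the policy's permutation equivariance. The approximation error itself has remained unknown.

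### A. Related Works

For *precoding*, Guo and Yang showed that a fixed GNN without attention becomes an element-wise map in large i.i.d. channels [3, Prop. 1]. They argued for attention from the structure of numerical algorithms in [4], [5]. These results do not cover FNNs or widths that grow with $K$, and they do not bound the rate of DNNs with attention.

In *approximation theory*, known lower bounds for message passing and multi-layer transformers restrict the width [6], [7]. The limitations of norm-constrained networks in [8], [9] concern a unit norm budget and particular activations. Without a norm constraint, ReLU networks approximate well-conditioned matrix inversion efficiently [10].

For *polynomial filters*, the recursion (2) below with equal powers and no correlation is due to Honig and Xiao [11]. Its fixed point appears in [12], [13], and polynomial precoders were developed in [14]. In a related estimation problem, message passing is optimal among low-degree polynomials [15]. Our achievability results follow this line of work. The principal new result is the converse for DNNs.

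Three earlier ideas influenced its proof: entrywise nonlinearities of random matrices act like a linear term plus noise [16]; certain matrix differential operators obey an asymptotic product rule [17]; and a polynomial can be controlled locally through all its derivatives [18].

### B. Motivations and Contributions

We address two questions. (Q1) Which sum rate can a norm-bounded DNN reach with unlimited width and perfect training? (Q2) Does equivariance lower this rate?

- We answer Q1 with matching upper and lower bounds that depend only on the degree of the DNN. The upper bound survives $K^{2-\delta}$ bits of arbitrary channel-dependent side information.
- We show that smoothness does not determine hardness. At high SNR $\rho$ and fixed $N/K>1$, the required number of attention layers is $\log_3\log\rho+O(1)$.
- We answer Q2 with a second exact formula, which shows a factor-two loss at $N=K$ and high SNR.

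Section II defines the DNNs, Section III states the results, Section IV evaluates them, and Section V concludes. The proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm of an array, $\|\cdot\|_\sigma$ is the spectral norm, and $\langle A,B\rangle=\operatorname{Re}\operatorname{tr}(A^{\mathsf H}B)$. For a random array, $\|u\|_2=(\mathbb E\|u\|^2)^{1/2}$. Logarithms are natural unless a base is shown.

## II. DNNs for Learning Precoding Policy

### A. Channel and Sum Rate

The channel is $H=Z\Theta^{1/2}\in\mathbb C^{K\times N}$. The entries of $Z$ are i.i.d. $\mathcal{CN}(0,1/N)$, and $\Theta\succeq0$ has trace $N$. For an arbitrary fixed $\kappa\ge1$, we assume
$$K\le N\le\kappa K,\qquad\|\Theta\|_\sigma\le\kappa,\qquad1/\kappa\le\rho\le\kappa.$$
When a nonzero precoder $V\in\mathbb C^{K\times N}$ is scaled to full power, its sum rate is
$$R(H,V)=\sum_k\log(1+\gamma_k),\qquad\gamma_k=\frac{|G_{kk}|^2}{\sum_{j\ne k}|G_{kj}|^2+\|V\|^2/(N\rho)},\tag{1}$$
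where $G=HV^{\mathsf H}$.

### B. Blocks, Products and Degree

A *block* is a map
$$x\mapsto\phi_L\big(W_L\cdots\phi_1(W_1x+b_1)\cdots+b_L\big)$$
with arbitrary widths. Each $\phi_l$ acts coordinatewise through $\beta_l$-Lipschitz functions, which may differ between neurons. Complex numbers are stored as real pairs. The *gain* of the block is $L\prod_l\beta_l\|W_l\|_\sigma$. The FNN, CNNs and EdgeGNN of [2] are blocks, and the same product of norms enters the estimation error bound in [2, Prop. 2].

A *DNN with $m$ products* starts from $x_0=H$ and computes $x_i=P_iQ_i$ for $i=1,\dots,m$. Each factor is a matrix of any size, produced by a block from a nonempty subset of $x_0,\dots,x_{i-1}$. A final block produces $V=f(H)$ from a subset of $x_0,\dots,x_m$.

The *degree* is assigned as follows. The input has degree one, a block outputs the largest degree among its inputs, and a product adds the degrees of its factors. The degree of the DNN is that of its output.

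An *attention layer* multiplies a query by a key, passes the result through a block, and multiplies by a value. Multiple heads are represented by block-diagonal factors. Hence $\ell$ attention layers have degree at most $3^\ell$.

A DNN is *$\Lambda$-stable at $H$* if $H$ and all factors have spectral norm at most $\Lambda$, and
$$\sqrt K/\Lambda\le\|f(H)\|\le\Lambda\sqrt K.$$
The first condition bounds the gains of the product layers. The second bounds the gain of the power normalization. Without it, large norms could be hidden by scaling down the output.

A DNN is *equivariant* if cyclically shifting the users shifts the rows of $f(H)$ and preserves the spectral norms of the factors. This includes circular CNNs and permutation-equivariant GNNs, with or without attention.

## III. Understanding the Approximation Error

### A. Preliminary

For $\lambda\in[0,\infty)^K$ and $\nu>0$, define $\eta_t=\eta_t(\lambda,\nu)$ by $\eta_0=0$ and
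$$\eta_{t+1}=\frac1N\operatorname{tr}\Big[\Theta\big(\nu I+b(\eta_t)\Theta\big)^{-1}\Big],\qquad b(\eta)=\frac1N\sum_k\frac{\lambda_k}{1+\lambda_k\eta}.\tag{2}$$
With $\nu_0=K/(N\rho)$, set
$$R_t=\max_{\lambda\ge0,\ \sum_k\lambda_k=K}\ \sum_k\log\big(1+\lambda_k\eta_t(\lambda,\nu_0)\big),\qquad\bar R_t=K\log\big(1+\eta_t(\mathbf1,\nu_0)\big).$$
By induction, $\eta_t$ is nondecreasing in $t$, nonincreasing in $\nu$ and each $\lambda_k$, and at most $1/\nu$. Also $\eta_t(a\lambda,a\nu)=\eta_t(\lambda,\nu)/a$. Consequently,
$$\sum_k\log\big(1+\lambda_k\eta_t(\lambda,\nu)\big)\le R_t\quad\text{whenever }\nu\ge\frac{\sum_k\lambda_k}{N\rho}.\tag{3}$$
If all $\lambda_k$ are equal, (3) holds with $\bar R_t$.

### B. Which Sum Rate Can a DNN Achieve?

**Proposition 1 (Converse).** Fix $m\ge0$ and $\delta\in(0,1)$. There is $c=c(m,\delta)>0$ such that the following holds for $K\ge K_0(m,\delta,\kappa)$. Every DNN with $m$ products, degree at most $2t$, and block gains at most $K^c$ satisfies
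$$\Pr\big\{\text{the DNN is }K^c\text{-stable at }H\text{ and }R(H,f(H))>R_t+K^{1-c}\big\}\le e^{-K^{2-\delta}}.$$
For an equivariant DNN, the same holds with $\bar R_t$ in place of $R_t$.

**Proposition 2 (Achievability).** Fix $t\ge1$ and $\varepsilon>0$. There is a constant $\Lambda$ and, for each system, a DNN of degree $2t-1$ with $2t-2$ products and affine blocks of gain at most $\Lambda$. With probability tending to one, it is $\Lambda$-stable and achieves at least $R_t-\varepsilon K$. An equivariant DNN of this kind achieves $\bar R_t-\varepsilon K$. If $2t-1=3^\ell$, both policies can also be realized with $\ell$ attention layers.

**Proposition 3 (Optimum).** For every $\varepsilon>0$, there is $t=t(\varepsilon,\kappa)$ such that $\max_VR(H,V)\le R_t+\varepsilon K$ with probability tending to one.

*Proof:* See Appendix C, which builds on Appendices A and B. ∎

Since $R\le K\log(1+\|H\|_\sigma^2/\nu_0)$, these statements pass to expectations for DNNs that are stable with probability tending to one. This answers Q1. The approximation error of the class with degree at most $2t$ is
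$$\mathbb E\max_VR(H,V)-R_t+o(K),$$
and $\ell$ attention layers correspond to $t=(3^\ell+1)/2$.

The converse also tolerates side information. Suppose that an arbitrary rule observes $H$ and selects one of $e^{K^{2-\delta}}$ DNNs, for example by supplying a schedule and quantized powers. Proposition 1 with $\delta/2$ and a union bound show that $R_t$ remains the limit.

### C. When Is the Precoding Policy Hard to Approximate?

For $\Theta=I$, equal powers and $\alpha=N/K$, recursion (2) becomes
$$\eta_{t+1}=\frac{\alpha}{\rho^{-1}+(1+\eta_t)^{-1}}.\tag{4}$$

*1) Impact of dimension.* For $\Theta=I$, concavity gives
$$R_1=\bar R_1=K\log\Big(1+\frac{\alpha\rho}{1+\rho}\Big),$$
which is the large-system rate of maximum ratio transmission (MRT). Thus **no stable FNN, CNN or EdgeGNN with gain at most $K^c$ outperforms MRT to first order, whatever its width**.

In contrast, Proposition 2 with $t=2$ gives a policy that gains $\Omega(K)$ over MRT. Its Lipschitz constant is independent of $K$ on an event of probability tending to one. Hence a smooth policy can be hard to approximate because of the dimension alone.

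Polynomial gain is also sufficient. The identity $4pq=(p+q)^2-(p-q)^2$ realizes a product of matrices with size $O(K)$ and bounded entries as a two-layer block. Both weight matrices have norm $O(\sqrt K)$, and the activation is a truncated square. Replacing the products in Proposition 2 gives a single block of gain $K^{O(t)}$.

*2) Impact of SNR and load.* For every $\Theta$ and $\rho$,
$$R_t\le tK\log(1+\alpha).\tag{5}$$
Indeed, $\eta_{s+1}b(\eta_s)\le1$, so Jensen's inequality gives
$$\sum_k\log\frac{1+\lambda_k\eta_{s+1}}{1+\lambda_k\eta_s}\le K\log\big(1+\alpha\,\eta_{s+1}b(\eta_s)\big)\le K\log(1+\alpha).$$
Every fixed degree therefore has a rate ceiling independent of the SNR.

For $\Theta=I$ and $\alpha>1$, iterating (4) gives
$$1/\eta_t\le\frac1{(\alpha-1)\rho}+\alpha^{-t}.\tag{6}$$
Moreover, $R_t\le K\log(1+\alpha\rho)$ for all $t$. Let $K\to\infty$ and then $\rho\to\infty$. By (5) and (6), attaining any fixed fraction in $(0,1)$ of the optimal rate takes $t$ of order $\log\rho$. Thus $\log_3\log\rho+O(1)$ attention layers are necessary and sufficient.

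*3) Impact of correlation.* The function $x\mapsto x/(\nu+bx)$ is concave. By Jensen's inequality and induction, correlation can only lower $R_t$ and $\bar R_t$.

### D. Does a Matched Inductive Bias Cost Anything?

Let $N=K$ and $\Theta=I$. Induction in (4) gives $\eta_t\le t$ and $\eta_t\le\sqrt\rho$, so
$$\bar R_t\le K\log\big(1+\min\{t,\sqrt\rho\}\big).$$
Now give equal powers to a fraction $\mu<1$ of the users. The products $\lambda_k\eta_t$ for these users obey (4) with $\alpha=1/\mu$. By (6), $R_t\ge\mu K(\log\rho-O_\mu(1))$ for large $t$.

Since $\mu$ can be arbitrarily close to one, the optimal rate per user grows as $\log\rho$. Norm-bounded equivariant DNNs reach at most $\frac12\log\rho+O(1)$, with any fixed number of attention layers. The answer to Q2 is therefore yes, although the optimal policy is itself equivariant. The loss arises because these DNNs cannot break the symmetry between users sharply enough to schedule them.

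## IV. Numerical Results

The table evaluates $\bar R_t/K$ from (4), in bit/s/Hz per user. The entries are large-system limits, not training results.

| $N/K$ | SNR | $\ell=0$ | $\ell=1$ | $\ell=2$ | $\ell=3$ | $\ell\to\infty$ |
|---|---|---|---|---|---|---|
| 2 | 10 dB | 1.49 | 2.43 | 3.45 | 3.57 | 3.57 |
| 2 | 30 dB | 1.58 | 2.80 | 5.90 | 9.93 | 9.97 |
| 1 | 30 dB | 1.00 | 1.58 | 2.57 | 3.81 | 5.01 |

At $N=2K$, two attention layers nearly reach the limit at 10 dB, while three are needed at 30 dB. In the last row, dropping equivariance and serving 80% of the users raises the limit from 5.0 to 6.4.

## V. Conclusion

The large-system sum rate of a norm-bounded DNN is limited exactly by its degree and by whether it is equivariant. Neither width nor the choice of activation changes this limit.

The result is asymptotic and concerns representation rather than training. The exponent $c$ is small and has not been optimized. DNNs with larger gains, such as those using sum pooling with weights that do not shrink with $K$, lie outside the converse. The smallest gain exponent that suffices to outperform MRT remains open.

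## References

[1] Q. Shi, M. Razaviyayn, Z.-Q. Luo, and C. He, "An iteratively weighted MMSE approach to distributed sum-utility maximization for a MIMO interfering broadcast channel," *IEEE Trans. Signal Process.*, 2011.

[2] B. Zhao, J. Guo, and C. Yang, "Understanding the performance of learning precoding policy with GNN and CNNs," arXiv:2211.14775.

[3] J. Guo and C. Yang, "A model-based GNN for learning precoding," arXiv:2212.00860.

[4] J. Guo and C. Yang, "Recursive GNNs for learning precoding policies with size-generalizability," arXiv:2402.18332.

[5] J. Guo and C. Yang, "When attention is beneficial for learning wireless resource allocation efficiently?" arXiv:2507.02427.

[6] A. Loukas, "What graph neural networks cannot learn: Depth vs width," arXiv:1907.03199.

[7] L. Chen, B. Peng, and H. Wu, "Theoretical limitations of multi-layer Transformer," arXiv:2412.02975.

[8] C. Anil, J. Lucas, and R. Grosse, "Sorting out Lipschitz function approximation," *ICML*, 2019.

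[9] S. Neumayer, A. Goujon, P. Bohra, and M. Unser, "Approximation of Lipschitz functions using deep spline neural networks," arXiv:2204.06233.

[10] G. Kutyniok, P. Petersen, M. Raslan, and R. Schneider, "A theoretical analysis of deep neural networks and parametric PDEs," arXiv:1904.00377.

[11] M. Honig and W. Xiao, "Performance of reduced-rank linear interference suppression," *IEEE Trans. Inf. Theory*, 2001.

[12] D. Tse and S. Hanly, "Linear multiuser receivers: Effective interference, effective bandwidth and user capacity," *IEEE Trans. Inf. Theory*, 1999.

[13] S. Wagner, R. Couillet, M. Debbah, and D. Slock, "Large system analysis of linear precoding in correlated MISO broadcast channels under limited feedback," *IEEE Trans. Inf. Theory*, 2012.

[14] A. Müller, A. Kammoun, E. Björnson, and M. Debbah, "Linear precoding based on polynomial expansion: Reducing complexity in massive MIMO," *EURASIP J. Wireless Commun. Netw.*, 2016.

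[15] A. Montanari and A. Wein, "Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation," arXiv:2212.06996.

[16] J. Pennington and P. Worah, "Nonlinear random matrix theory for deep learning," *NeurIPS*, 2017.

[17] B. Driver, B. Hall, and T. Kemp, "The large-$N$ limit of the Segal–Bargmann transform on $\mathbb U_N$," *J. Funct. Anal.*, 2013.

[18] Z. Kelley and R. Meka, "Random restrictions and PRGs for PTFs in Gaussian space," *CCC*, 2022.

[19] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[20] M. Ledoux, *The Concentration of Measure Phenomenon*. AMS, 2001.

## Appendix A: Activations Do Not Raise the Degree

Let $n=2N$, and let $X$ be an $n\times n$ matrix of independent real standard Gaussians. We realize the channel as
$$H=n^{-1/2}\,[I_K,\ \mathrm iI_K,\ 0]\;X\begin{bmatrix}\Theta^{1/2}\\0\end{bmatrix}.$$
For a vector-valued function $u(X)$, let $\nabla^ru$ be the array of its $r$th partial derivatives. In this appendix, $C$ depends only on $r$.

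Let $\Pi_J$ be the orthogonal projection onto polynomials of degree at most $J$. The Hermite expansion gives $\nabla^r\Pi_J=\Pi_{J-r}\nabla^r$ and
$$\|u-\mathbb Eu\|_2\le\|\nabla u\|_2,\quad\|u-\Pi_Ju\|_2\le\frac{\|\nabla u\|_2}{\sqrt J},\quad\|\nabla\Pi_Ju\|_2\le\sqrt J\,\|u-\mathbb Eu\|_2.\tag{A.1}$$

A *chain* of length $r$ is a linear map on $(\mathbb R^{n\times n})^{\otimes r}$ of the form
$$\mathcal C(X_1\otimes\cdots\otimes X_r)=n^{-(r-1)/2}\,X_1'B_1X_2'\cdots B_{r-1}X_r'.$$
Here each $X_i'$ is a fixed choice of $X_i$ or $X_i^{\mathsf T}$, and the complex matrices $B_i$ satisfy $\|B_i\|_\sigma\le1$. We apply $\mathcal C\nabla^r$ to each real coordinate of a function and define
$$\Delta_r(u)=\sup_{\mathcal C}\ \inf_y\ \big(\|u-y\|_2+\|\mathcal C\nabla^ry\|_2\big).$$
The infimum is over functions with square-integrable derivatives up to order $r$.

The quantity $\Delta_r$ vanishes on polynomials of degree below $r$ and is subadditive under concatenation. It also satisfies
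$$\Delta_r(Wu+b)\le\|W\|_\sigma\Delta_r(u),\qquad\Delta_r(u')\le\Delta_r(u)+\|u-u'\|_2.\tag{A.2}$$

**Lemma 1.** Partition the $r$ positions into groups, and place a tensor $\tau_b$ on each group $b$. If $q$ consecutive pairs of positions lie in different groups, then
$$\Big\|\mathcal C\Big(\bigotimes_b\tau_b\Big)\Big\|\le n^{-q/2}\prod_b\|\tau_b\|.$$

*Proof:* A link $B_i$ within a group contracts two indices of one tensor. By Cauchy–Schwarz, this costs a factor at most $\|B_i\|\le\sqrt n$. There are $r-1-q$ such links. Absorb every other $B_i$ into an adjacent tensor, which does not increase its norm. Then merge the tensors in pairs along all shared indices. Each merger is a matrix product, for which the Euclidean norm is submultiplicative. ∎

**Lemma 2.** For $r\ge2$, a Lipschitz function $z(X)$, and a block $F$ of gain at most $\Lambda$,
$$\Delta_r(F(z))\le\Lambda\Big(\Delta_r(z)+Cn^{-1/(2r(r+2))}\|\nabla z\|_2\Big).$$

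*Proof:* Put $s=\|\nabla z\|_2$. It suffices to show that a coordinatewise 1-Lipschitz map $\phi$ satisfies
$$\Delta_r(\phi(z))\le\Delta_r(z)+Cn^{-1/(2r(r+2))}s.\tag{A.3}$$
Indeed, (A.2) and the chain rule then give the lemma by summing over the $L$ layers.

*Polynomial approximation.* Fix a chain and an approximant $y$ of $z$, with cost $e=\|z-y\|_2+\|\mathcal C\nabla^ry\|_2$. We may assume $e\le s$, since the constant $\mathbb Ez$ has cost at most $s$. Then $\|y-\mathbb Ey\|_2\le2s$. For $p=\Pi_Jy$, (A.1) gives
$$\|z-p\|_2+\|\mathcal C\nabla^rp\|_2\le e+s/\sqrt J,\qquad\|\nabla p\|_2\le2\sqrt J\,s.$$

*A local scale for each neuron.* For a nonconstant coordinate $p_i$, define
$$g_i^2=\sum_{j=1}^J(2J)^{-(j-1)}\|\nabla^jp_i\|^2.$$
This is positive everywhere, because the top derivative is a nonzero constant. By (A.1), $\mathbb Eg_i^2\le2\,\mathbb E\|\nabla p_i\|^2$, so $\|g\|_2\le C\sqrt J\,s$.

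Write $g_i=\|v\|$, where $v=((2J)^{-(j-1)/2}\nabla^jp_i)_{j\ge1}$. Shifting the index $j$ shows that $\|\nabla^kv\|\le(2J)^{k/2}g_i$ pointwise. Apply the product rule to $g_i^2=\|v\|^2$ and the chain rule to its square root. This gives
$$\|\nabla^kp_i\|+\|\nabla^kg_i\|\le CJ^{k/2}g_i,\qquad1\le k\le r.\tag{A.4}$$

*Smoothing.* For $w>0$, let $S_i(u,w)=\mathbb E\,\phi_i(u+w\xi)$, where $\xi$ is standard normal. Then $|S_i-\phi_i(u)|\le w$ and $|\partial_uS_i|\le1$. Every partial derivative of order $k\in[1,r]$ is at most $Cw^{1-k}$ in magnitude. To see this, differentiate the Gaussian kernel, whose derivatives integrate to zero, and subtract $\phi_i(u)$ in the integrand.

Set $\epsilon=n^{-1/(2r)}$ and $\tilde y_i=S_i(p_i,\epsilon g_i)$. For constant $p_i$, set $g_i=0$ and $\tilde y_i=\phi_i(p_i)$. Then
$$\|\phi(z)-\tilde y\|_2\le\|z-p\|_2+\epsilon\|g\|_2.$$

Faà di Bruno's formula expresses $\nabla^r\tilde y_i$ as a sum over partitions of the $r$ positions. After applying $\mathcal C$, the one-group terms contribute at most $\|\mathcal C\nabla^rp_i\|+C\epsilon J^{r/2}g_i$. A partition with $k\ge2$ groups has $q\ge1$. By Lemma 1 and (A.4), it contributes at most
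$$Cn^{-1/2}(\epsilon g_i)^{1-k}J^{r/2}g_i^k\le C\epsilon J^{r/2}g_i.$$

Summing in squares over the neurons shows that $\tilde y$ has cost at most
$$e+Cs\big(J^{-1/2}+\epsilon J^{(r+1)/2}\big).$$
No factor depends on the number of neurons. Taking $J=\lceil\epsilon^{-2/(r+2)}\rceil$ proves (A.3). ∎

**Lemma 3.** Let $P,Q$ be Lipschitz matrix functions with $\|P\|_\sigma,\|Q\|_\sigma\le\Lambda$ and $\|\nabla P\|,\|\nabla Q\|\le s$ almost everywhere. Let $r>d_P+d_Q$. Suppose that $\Delta_j(P)\le\Delta$ for $d_P<j\le r$, and $\Delta_j(Q)\le\Delta$ for $d_Q<j\le r$. Then, for $0<\epsilon\le1$,
$$\Delta_r(PQ)\le C\Lambda s\sqrt\epsilon+C\epsilon^{-r/2}\Big[\Big(\Lambda+\frac s{\sqrt n}\Big)\Delta+\frac{s^2}n\Big].$$

*Proof:* Let
$$T_\epsilon u(X)=\mathbb E_{X'}\,u\big(e^{-\epsilon}X+\sqrt{1-e^{-2\epsilon}}\,X'\big),$$
where $X'$ is an independent copy of $X$. This operator multiplies Hermite polynomials of degree $j$ by $e^{-\epsilon j}$. Put $\tilde P=T_\epsilon P$ and $\tilde Q=T_\epsilon Q$. Their spectral norms are at most $\Lambda$, and they are within $s\sqrt\epsilon$ of $P,Q$ in $\|\cdot\|_2$. Hence $\|PQ-\tilde P\tilde Q\|_2\le2\Lambda s\sqrt\epsilon$.

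We use two bounds, which also hold for $\tilde Q$:
$$\sup_X\|\nabla^j\tilde P\|\le C\epsilon^{-j/2}s,\qquad\|\mathcal C\nabla^j\tilde P\|_2\le C\epsilon^{-j/2}\Delta_j(P).\tag{A.5}$$
For the first, Gaussian integration by parts expresses $\nabla^{j-1}T_\epsilon\nabla P$ through Hermite coefficients of $\nabla P$ in $X'$, scaled by $(e^{2\epsilon}-1)^{-(j-1)/2}$. Bessel's inequality then applies. For the second, split $P=y+(P-y)$, and use $\nabla^jT_\epsilon=e^{-j\epsilon}T_\epsilon\nabla^j$ and $\|\nabla^jT_\epsilon u\|_2\le C\epsilon^{-j/2}\|u\|_2$.

Expand $\mathcal C\nabla^r(\tilde P\tilde Q)$ by the product rule. Each term divides the positions between the two factors. Let $q$ be as in Lemma 1.

- If $q=0$, one factor receives all derivatives. Using the spectral norm of the other bounds the term by $C\Lambda\epsilon^{-r/2}\Delta$.
- If $q=1$, the chain splits into two chains, with a factor $n^{-1/2}$ left over. Their lengths sum to $r$, so one exceeds the corresponding $d_P$ or $d_Q$. Apply Cauchy–Schwarz to the inner index of the matrix product. Use the second bound in (A.5) for that factor and the first for the other. The result is $Cn^{-1/2}\epsilon^{-r/2}s\Delta$.
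- If $q\ge2$, Lemma 1, the same Cauchy–Schwarz step and the first bound in (A.5) give $Cn^{-1}\epsilon^{-r/2}s^2$.

Taking $\tilde P\tilde Q$ as the approximant proves the lemma. ∎

For an expression $M$ that is multilinear in $r$ occurrences of $X$, let $:\!M\!:$ be its projection onto Hermite degree $r$. We need three standard facts about these Wick products [19].

- **(W1)** The expectation $\mathbb E[:\!M\!:y]$ is the multilinear form $M$ applied to the tensor $\mathbb E\nabla^ry$.
- **(W2)** The norm $\|:\!M\!:\|_2$ is at most $\sqrt{r!}$ times the norm of $M$ with its $r$ occurrences replaced by independent copies.
- **(W3)** Multiplying $:\!M\!:$ by one more Gaussian factor gives the Wick product of all $r+1$ factors, plus $r$ further Wick products. In each of these, the new factor and one old factor are replaced by their covariance.

**Lemma 4.** Let $M=n^{-r/2}B_0X_1B_1\cdots X_rB_r$ have at most $n$ rows and columns, with $X_i\in\{X,X^{\mathsf T}\}$ and $\|B_i\|_\sigma\le1$. Then every square-integrable matrix function $u$ of the same size satisfies
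$$|\mathbb E\langle:\!M\!:,u\rangle|\le C\sqrt n\,\Delta_r(u).$$

*Proof:* By (W2), $\|:\!M\!:\|_2\le C\sqrt n$, which controls the pairing with $u-y$. By (W1), entry $(a,b)$ contributes at most $Cn^{-1/2}\|\mathcal C\nabla^ry_{ab}\|_2$ to the pairing with $y$, where $\mathcal C$ is the chain defined by $M$. Apply Cauchy–Schwarz over the at most $n^2$ entries. ∎

## Appendix B: Reduction to a Quadratic Problem

Let $9\kappa^2\le\Lambda\le K$, so that $\nu_0\in[1/\Lambda,\Lambda]$. From now on, $a\lesssim b$ means $a\le\Lambda^Cb$, where $C$ depends only on $m$ and $t$. Let $\Omega=\{\|H\|_\sigma\le\Lambda\}$. The standard Gaussian norm bound gives $\Pr(\Omega^c)\le e^{-N}$.

Let $A=\operatorname{diag}(a_k)$ be complex and $D=\operatorname{diag}(\sqrt{w_k})$. For $\theta=(A,D,\nu)$ and $\lambda_k=|a_k|^2$, define
$$\mathcal F(A,D;V)=\sum_k(1+\log w_k)-\|AHV^{\mathsf H}-D\|^2-\frac{\|A\|^2\|V\|^2}{N\rho},$$
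$$\mathcal E_\theta(U)=\|AHU-D\|^2+\nu\|U\|^2,\qquad e(\theta)=\sum_k\frac{w_k}{1+\lambda_k\eta_t(\lambda,\nu)}.$$
Let $\mathcal P$ be the parameter set given by
$$|a_k|^2\le\Lambda^3,\qquad1\le w_k\le\Lambda^{11},\qquad\Lambda^{-4}\le\nu\le\Lambda^5.$$
The next lemma is the WMMSE identity [1] with a truncation.

**Lemma 5.** For $V\ne0$, $R(H,V)=\max_{A,D}\mathcal F(A,D;V)$. If $H\in\Omega$ and $\|V\|\ge\sqrt K/\Lambda$, restricting $A,D$ to their ranges in $\mathcal P$ loses at most $K/\Lambda^2$.

*Proof:* The objective separates over users. Let $I_k$ be the denominator in (1). The best $a_k$ is $\sqrt{w_k}\,\overline{G_{kk}}/(I_k+|G_{kk}|^2)$, which leaves $1+\log w_k-w_k/(1+\gamma_k)$. This is maximized at $w_k=1+\gamma_k$.

At the maximum, $|a_k|^2\le1/I_k\le\Lambda^3$. Also $\sum_k\gamma_k\le\Lambda^3K$. For users with $\gamma_k>\Lambda^{10}$, use $(a_k,w_k)=(0,1)$ instead. Each loses $\log(1+\gamma_k)\le\sqrt{\gamma_k}\le\gamma_k/\Lambda^5$. ∎

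**Lemma 6.** Suppose that real functions $F_\theta(H)$, $\theta\in\mathcal P$, satisfy $|F_\theta|\lesssim K$ on $\Omega$. Suppose that their Lipschitz constants there are $\lesssim\sqrt K$ in $H$ and $\lesssim K$ in $\theta$, with the maximum norm on $\theta$. For large $K$, on $\Omega$ outside an event of probability $e^{-K^{2-\delta/2}}$,
$$\sup_\theta\big|F_\theta-\mathbb E[F_\theta\mid\Omega]\big|\lesssim K^{1-\delta/4}.$$

*Proof:* Extend $F_\theta$ beyond $\Omega$ with the same bound and Lipschitz constant. The mean of the extension differs from the conditional mean by $\lesssim Ke^{-N}$. As a function of $X$, it has Lipschitz constant $\beta\lesssim1$. Gaussian concentration [20] bounds the probability of a deviation $u$ by $2e^{-u^2/(2\beta^2)}$. Take a union bound over a $1/K$-net of $\mathcal P$, which has $e^{O(K\log K)}$ points. ∎

Call a family of matrix functions $U'_\theta(H)$ *regular* if $\mathbb E\|U'_\theta\|^4\lesssim K^2$ and the following hold on $\Omega$: its norm is $\lesssim\sqrt K$, and its Lipschitz constants are $\lesssim1$ in $H$ and $\lesssim\sqrt K$ in $\theta$.

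**Lemma 7.** There is a regular family of polynomials $U_\theta$ of degree at most $2t-1$ with the following property. Let $U'_\theta$ be regular with $\Delta_{2t+1}(U'_\theta)\le\Delta$. On $\Omega$ outside an event of probability $3e^{-K^{2-\delta/2}}$, for all $\theta\in\mathcal P$,
$$|\mathcal E_\theta(U_\theta)-e(\theta)|\lesssim K^{1-\delta/4},\qquad e(\theta)-\mathcal E_\theta(U'_\theta)\lesssim\sqrt K\,\Delta+K^{1-\delta/4}.$$

*Proof:* *Construction.* Put
$$b_s=b(\eta_{t-s}),\qquad E_s=(I+\eta_{t-s}AA^{\mathsf H})^{-1},\qquad F_s=(\nu I+b_{s+1}\Theta)^{-1},$$
where $0\le s\le t$ for $b_s,E_s$, and $0\le s<t$ for $F_s$. By (2),
$$\operatorname{tr}(A^{\mathsf H}E_sA)/N=b_s,\qquad\operatorname{tr}(\Theta F_s)/N=\eta_{t-s}.\tag{B.1}$$
Starting from $\Phi_0=D$, use the message-passing recurrence
$$\begin{aligned}\Phi_{2s+1}&=H^{\mathsf H}A^{\mathsf H}E_s\Phi_{2s}-b_s\Theta F_{s-1}\Phi_{2s-1},\\\Phi_{2s+2}&=AHF_s\Phi_{2s+1}-\eta_{t-s}AA^{\mathsf H}E_s\Phi_{2s},\end{aligned}\tag{B.2}$$
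omitting the last term of the first line when $s=0$. Define
$$U=U_\theta=\sum_{s<t}(-1)^sF_s\Phi_{2s+1},\qquad Y=\sum_{s\le t}(-1)^sE_s\Phi_{2s},\qquad\Psi=(-1)^t\Phi_{2t+1}.$$
These families are regular, since their matrix coefficients have spectral norms and Lipschitz constants $\lesssim1$.

Take alternating sums in (B.2), using $E_t=I$ and $I-b_{s+1}\Theta F_s=\nu F_s$. This gives the exact identities
$$Y=D-AHU,\qquad H^{\mathsf H}A^{\mathsf H}Y=\nu U+\Psi.$$
Together with the convexity of $\mathcal E_\theta$, they imply
$$\mathcal E_\theta(U)=\langle Y,D\rangle-\langle\Psi,U\rangle,\qquad\mathcal E_\theta(U')\ge\mathcal E_\theta(U)-2\langle\Psi,U'-U\rangle.\tag{B.3}$$

*Comparison with Wick products.* Let $M_j$ be defined by (B.2) without the subtracted terms. We claim that
$$\big\|\mathbf1_\Omega(\Phi_j-:\!M_j\!:)\big\|_2\lesssim K^{-1/2}.\tag{B.4}$$
Apply (W3) to $H^{\mathsf H}A^{\mathsf H}E_s:\!M_{2s}\!:$ and to $AHF_s:\!M_{2s+1}\!:$. By circular symmetry, only pairings of $H$ with $H^{\mathsf H}$ survive. They are evaluated by
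$$\mathbb E[H^{\mathsf H}BH]=\frac{\operatorname{tr}B}N\,\Theta,\qquad\mathbb E[HBH^{\mathsf H}]=\frac{\operatorname{tr}(\Theta B)}N\,I.$$
By (B.1), pairing the new factor with the adjacent one produces exactly the subtracted term in (B.2), with $:\!M\!:$ in place of $\Phi$.

Every other pairing has the form $N^{-1}:\!\operatorname{tr}(M')M''\!:$. Here $M',M''$ are products of $H$, $H^{\mathsf H}$ and deterministic matrices, and $M'$ contains a random factor. With independent copies, $\mathbb E|\operatorname{tr}M'|^2\lesssim1$, as is seen by integrating over one factor of $M'$. Also $\mathbb E\|M''\|^2\lesssim K$. By (W2), each such term has norm $\lesssim K^{-1/2}$. On $\Omega$, the recurrence amplifies these errors by a factor $\lesssim1$, which proves (B.4).

*Conclusion.* Lemma 4, (B.4) and Hölder's inequality on $\Omega^c$ show that every regular $u$ satisfies
$$\big|\mathbb E[\langle\Phi_j,u\rangle\mid\Omega]\big|\lesssim\sqrt K\,\Delta_j(u)+1,\qquad1\le j\le2t+1.$$
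Apply this to $u=E_sD$, $u=U$ and $u=U'$. The conditional means of $\langle Y,D\rangle$ and $\langle\Psi,U\rangle$ are $\langle E_0D,D\rangle=e(\theta)$ and zero, up to errors $\lesssim1$. That of $\langle\Psi,U'\rangle$ has magnitude $\lesssim\sqrt K\Delta+1$. Apply Lemma 6 to these three quantities and substitute into (B.3). ∎

## Appendix C: Proofs of the Propositions

### Proof of Proposition 1

The degree is at most $2^m$ and $R_t,\bar R_t$ are nondecreasing, so we may assume $t\le2^m$. Put $\Lambda=K^c$, with $c$ chosen below. Let $\mathcal B$ be the event in the proposition, and suppose that $\Pr(\mathcal B)>e^{-K^{2-\delta}}$.

*Step 1: Clipping.* Before each product, project both factors onto the spectral-norm ball of radius $\Lambda$, using the Euclidean metric. This projection is 1-Lipschitz and changes nothing on $\mathcal B$. From now on, $f$ denotes the modified DNN.

Every block output and every product is now Lipschitz in $H$ with constant $\lesssim1$. Its Lipschitz constant in $X$ is therefore $\lesssim n^{-1/2}$, and its gradient has Euclidean norm $\lesssim\sqrt n$. Since $\|f\|\le\Lambda\sqrt K$ at some point of $\Omega$, the function $f^{\mathsf H}$ is regular.

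The distance from a factor to its projection vanishes on $\mathcal B$ and has Lipschitz constant $\lesssim n^{-1/2}$ in $X$. Gaussian concentration and the lower bound on $\Pr(\mathcal B)$ force its mean to be $\lesssim K^{(1-\delta)/2}$. Its variance is $\lesssim1/n$, so its $\|\cdot\|_2$ norm obeys the same bound.

*Step 2: Propagating the degree.* We claim that every block output or product $u$ of degree $d$ satisfies
$$\Delta_r(u)\lesssim K^{1/2-a}\qquad\text{for }d<r\le2t+1,$$
where $a\in(0,\delta/4]$ depends only on $m$ and $\delta$.

The input $H$ has $\Delta_r(H)=0$ for $r\ge2$. Lemma 2 carries the claim through a block, after decreasing $a$ if necessary. Step 1 and (A.2) carry it through clipping. For a product, apply Lemma 3 with $s\lesssim\sqrt n$ and $\epsilon=K^{-2a/(r+1)}$. This replaces $a$ by $a/(r+1)$. There are only $m$ products, so the claim follows. In particular, $\Delta_{2t+1}(f)\lesssim K^{1/2-a}$.

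*Step 3: Bounding the rate.* Choose $H\in\mathcal B$ outside the exceptional event of Lemma 7 for $U'=f^{\mathsf H}$. Such an $H$ exists for large $K$. For $A,D$ in their ranges, take $\nu=\|A\|^2/(N\rho)+\Lambda^{-4}$, so that $\theta\in\mathcal P$. Since $\|f\|^2\le\Lambda^2K$,
$$\begin{aligned}\mathcal F(A,D;f)&\le\sum_k(1+\log w_k)-\mathcal E_\theta(f^{\mathsf H})+K/\Lambda^2\\&\le\sum_k\log(1+\lambda_k\eta_t)+K/\Lambda^2+\Lambda^CK^{1-a}.\end{aligned}\tag{C.1}$$
The second line uses Lemma 7 and $1+\log w-w/x\le\log x$. Lemma 5 and (3) now give
$$R(H,f(H))\le R_t+2K/\Lambda^2+\Lambda^CK^{1-a}.$$
For $c=a/(C+2)$, the right side is at most $R_t+3K^{1-2c}$. This contradicts $H\in\mathcal B$ for large $K$.

*Step 4: Equivariant DNNs.* Define $\mathcal B$ with $\bar R_t$. Steps 1 and 2 and inequality (C.1) are unchanged. Apply Lemma 6 also to $\mathcal F(A,D;f(H))$. Its exceptional event has conditional probability at most $1/K$ given $\mathcal B$. Thus, on $\mathcal B$ outside that event,
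$$\sup_{A,D}\big|\mathcal F(A,D;f)-\mathbb E[\mathcal F(A,D;f)\mid\mathcal B]\big|\lesssim K^{1-\delta/4}.$$

Both $\mathcal B$ and the law of $H$ are invariant under cyclic shifts of the users. On $\mathcal B$, the function $f$ equals the original equivariant DNN. Therefore the conditional expectation has the form $\sum_k\psi(a_k,w_k)$ with a single function $\psi$. It is maximized when $A$ and $D$ are multiples of the identity.

Restricting Lemma 5 to such matrices thus loses a further $\lesssim K^{1-\delta/4}$. For them, the sum in (C.1) is at most $\bar R_t$. Decreasing $c$ if necessary gives the same contradiction. ∎

### Proof of Proposition 2

Use Appendix B with $\delta=1/2$ and a large constant $\Lambda$. Take $\lambda$ attaining $R_t$, and set its entries above $\Lambda^3$ to zero. This does not decrease $\eta_t$. The removed users contributed at most
$$\sum_{\lambda_k>\Lambda^3}\sqrt{\Lambda\lambda_k}\le K/\Lambda.$$

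Choose $a_k=\sqrt{\lambda_k}$, $\nu=\nu_0$ and $w_k=1+\lambda_k\eta_t$. Then $\theta\in\mathcal P$ and $e(\theta)=K$. For $V=U_\theta^{\mathsf H}$, Lemma 7 gives, with probability tending to one,
$$\mathcal F(A,D;V)\ge\sum_k(1+\log w_k)-\mathcal E_\theta(U_\theta)\ge R_t-K/\Lambda-o(K).$$

Since $R_t\ge K\log(1+1/(2\kappa))$, the right side is at least a positive constant times $K$. On the other hand, $\mathcal F\le2\|D\|\,\|AHU_\theta\|\lesssim\sqrt K\|V\|$. Hence $\|V\|/\sqrt K$ is bounded below by a positive constant. It is bounded above by regularity. Lemma 5 gives the claimed rate once $\Lambda>1/\varepsilon$.

To realize $U_\theta$, stack $\Phi_j$, $\Phi_{j-1}$ and the current partial sum of $U_\theta$. Each step of (B.2) multiplies this stack by a matrix that is real-affine in $H$, with bounded coefficients. Thus $U_\theta$ is a product of $2t-1$ such matrices. Multiply them in sequence or, if $2t-1=3^\ell$, in a ternary tree whose levels are multi-head attention layers. All gains, and all spectral norms on $\Omega$, are bounded independently of $K$. This proves stability with a larger constant.

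For $\bar R_t$, start from $\lambda=\mathbf1$. Then $A$, $D$ and all $E_s$ are multiples of the identity. Permuting the users permutes the rows of $V$ and only permutes rows and columns of the factors, so the DNN is equivariant. ∎

### Proof of Proposition 3

Again take $\delta=1/2$ and a large constant $\Lambda$. For $\theta\in\mathcal P$, let $S=H^{\mathsf H}A^{\mathsf H}AH+\nu I$. On $\Omega$, its spectrum lies in $[\Lambda^{-4},\omega]$, where $\omega=2\Lambda^5$. The truncated Neumann series
$$U'_\theta=\omega^{-1}\sum_{j<t}(I-S/\omega)^jH^{\mathsf H}A^{\mathsf H}D$$
is a regular polynomial of degree at most $2t-1$, so $\Delta_{2t+1}(U'_\theta)=0$. It satisfies
$$\mathcal E_\theta(U'_\theta)-\min_U\mathcal E_\theta(U)\le(1-\Lambda^{-9}/2)^{2t}\|D\|^2\le K/\Lambda^2$$
for a sufficiently large constant $t$.

By Lemma 7, with probability tending to one, $\min_U\mathcal E_\theta(U)\ge e(\theta)-K/\Lambda^2-o(K)$ for all $\theta$. Normalize any precoder to $\|V\|=\sqrt K$. The calculation (C.1), Lemma 5 and (3) then give
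$$R(H,V)\le R_t+3K/\Lambda^2+o(K)$$
simultaneously for all $V$. Choosing $\Lambda$ with $3/\Lambda^2<\varepsilon$ completes the proof. ∎
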